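# Sharp Tolerances for the Nearby Points in Sequential Optimality Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without a constraint qualification, a minimizer of a convex program on a reflexive Banach space is characterized by subgradients at nearby points. The size $R$ of the subgradients and multipliers may blow up, while the spread $d$, which measures the mutual distance of the points and the constraint violation, tends to zero. The usual requirement is $Rd\to0$. We determine how far it can be relaxed, among conditions $d\le\omega(R)$ with $\omega$ nonincreasing, before a non-optimal point passes the test. In infinite dimensions no relaxation is possible. In finite dimensions $Rd$ may be bounded, and no more. For data definable in an o-minimal structure, $Rd\le(\log R)^q$ always certifies optimality exactly when $q\le1$. For conic programs with a continuous objective and $m\ge2$ linear equations, and sequences whose size grows by a bounded factor at each step, the threshold is $q\le2/m$. For semidefinite programs of order $k\ge2$ with a finite convex objective, $d\le R^{-\alpha}$ characterizes optimality exactly when $\theta<\alpha<1/\theta$, where $\theta=1-2^{1-k}$.

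**Key words:** sequential optimality conditions, convex optimization, unbounded multipliers, o-minimal structures, semidefinite programs.

## 1. Introduction

Let $X$ and $Z$ be reflexive Banach spaces. We study the convex program

$$(P)\qquad \text{Minimize } f(x)\quad\text{subject to } x\in C,\ \ -g(x)\in S.$$

Here $f:X\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex, $C\subset X$ is closed and convex, and $S\subset Z$ is a closed convex cone with dual cone $S^+$. The mapping $g:X\to Z$ is $S$-convex, and $\lambda g=\lambda\circ g$ is lower semicontinuous for each $\lambda\in S^+$.

Jeyakumar, Wu, Lee and Dinh [7, Corollary 3.1], extending work of Thibault [13], characterized the minimizers of $(P)$ without a constraint qualification. A feasible $a\in\operatorname{dom}f$ is a minimizer if and only if there are $x_n,y_n,z_n\to a$ and $\lambda_n\in S^+$ with

$$u_n\in\partial f(x_n),\quad v_n\in\partial(\lambda_ng)(y_n),\quad w_n\in N_C(z_n),\quad u_n+v_n+w_n\to_*0,$$

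$$f(x_n)-u_n(x_n-a)\to f(a),\quad (\lambda_ng)(y_n)-v_n(y_n-a)\to0,\quad w_n(z_n-a)\to0.\tag{1.1}$$

See [5] for a perturbational treatment. The limits (1.1) cannot simply be omitted, but they can be replaced by a metric condition that does not refer to $a$. Let $R_n$ be the size of the subgradients and the multiplier. Let $d_n$ be the mutual distance of the three points plus the violation of feasibility and complementarity. Then $R_nd_n\to0$ is enough. Conditions of this type occur in the sum rules of Jules and Lassonde [8, 9]. Products of multipliers and constraint values play the same role in the approximate KKT conditions of [1, 2, 4].

This paper finds the functions $\omega$ for which $d_n\le\omega(R_n)$ can take the place of (1.1). The elementary bound on the suboptimality of $a$ is $\liminf R_nd_n$, which suggests that nothing weaker than $R_nd_n\to0$ will do. That is true in infinite dimensions, but false in the other classes below. Throughout, $\omega$ is positive and nonincreasing, and $\theta=1-2^{1-k}$.

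| Class | $d_n\le\omega(R_n)$ always implies optimality if and only if |
|---|---|
| All problems $(P)$ | $t\omega(t)\to0$ |
| $X$ and $Z$ finite dimensional | $t\omega(t)$ is bounded |
| Data and $\omega$ definable in a common o-minimal structure | $\int_1^\infty (t\omega(t))^{-1}\,dt/t=\infty$ |
| Conic programs with continuous $f$ and $m\ge2$ equations, sequences with $R_{n+1}=O(1+R_n)$ | $\int_1^\infty (t\omega(t))^{-m/2}\,dt/t=\infty$ |
| Semidefinite programs of order $k\ge2$ with finite $f$ | $t^{\theta}\omega(t)\to0$ |

The "if" part of the first line is the known statement. To our knowledge the other assertions are new. The examples behind the table are linear conic programs in which the three points coincide and $u_n+v_n+w_n=0$. They are quantitative relatives of the stationary sequences that fail to be minimizing, studied by Auslender and Crouzeix [3].

We also settle the easier question of which tolerances every minimizer satisfies. For the first three classes the criterion is $\int_1^\infty\omega=\infty$. Its proof refines the standard penalty argument, and a similar integral appears in Zhong's variational principle [15]. For semidefinite programs the criterion is that $t^{1/\theta}\omega(t)$ be unbounded. Both semidefinite exponents come from Sturm's error bound [12], applied to the feasible set for necessity and to a cone of multipliers for sufficiency.

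Section 2 contains the definitions and auxiliary results. Section 3 proves the criteria, first for $(P)$ and then for conic programs.

## 2. Preliminaries

We write $X'$ for the dual space, $\to_*$ for weak\* convergence, $\partial$ for the convex subdifferential and $N_C$ for the normal cone. Finite dimensional spaces carry Euclidean norms. The letter $K$ denotes a positive constant, independent of the running indices, whose value may change.

A *configuration* is a tuple $\pi=(x,y,z,s,u,v,w,\lambda)$ with

$$u\in\partial f(x),\quad \lambda\in S^+,\quad v\in\partial(\lambda g)(y),\quad w\in N_C(z),\quad s\in S,\quad\lambda(s)=0.$$

We put $r=u+v+w$, $\mu=(u,w,\lambda)$ and $\xi=(x-y,\ z-y,\ -g(y)-s)$. The *size* and the *spread* of $\pi$ are

$$R=\|u\|+\|w\|+\|\lambda\|,\qquad d=\|x-y\|+\|z-y\|+\|g(y)+s\|.$$

Thus $\mu(\xi)\le Rd$, and $r=0$, $d=0$ is the classical multiplier rule.

Let $a\in\operatorname{dom}f$ be feasible. A *KKT sequence at $a$* is a sequence of configurations with $x_n,y_n,z_n\to a$ in norm, $r_n\to_*0$ and $d_n\to0$. A *tolerance* is a nonincreasing function $\omega:[0,\infty)\to(0,\infty)$. An *$\omega$-sequence* is a KKT sequence with $d_n\le\omega(R_n)$ for all large $n$. Since $d_n\to0$, only the values of $\omega$ near infinity matter.

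For a class of problems, $\omega$ is *sufficient* if $\omega$-sequences exist only at minimizers, and *necessary* if one exists at every minimizer.

**LEMMA 2.1.** *Let $\pi$ be a configuration, let $(x',y',z',s')\in\operatorname{dom}f\times X\times C\times S$, and let $\xi'=(x'-y',z'-y',-g(y')-s')$. Then*

$$\mu(\xi')\le\mu(\xi)+f(x')-f(x)-r(y'-y).\tag{2.1}$$

*Consequently, a KKT sequence at a non-minimizer satisfies $\liminf\mu_n(\xi_n)>0$ and $R_n\to\infty$.*

*Proof.* To obtain (2.1), add the inequalities $f(x')\ge f(x)+u(x'-x)$, $(\lambda g)(y')\ge(\lambda g)(y)+v(y'-y)$, $0\ge w(z'-z)$ and $\lambda(s')\ge\lambda(s)$.

Let $\bar x$ be feasible with $f(\bar x)<f(a)$. The choice $(\bar x,\bar x,\bar x,-g(\bar x))$ gives
$$\mu_n(\xi_n)\ge f(x_n)-f(\bar x)+r_n(\bar x-y_n).$$
The sequence $\{r_n\}$ is bounded, so the last term tends to zero. Lower semicontinuity gives $\liminf\mu_n(\xi_n)\ge f(a)-f(\bar x)$. As $d_n\to0$, it follows that $R_n\to\infty$. □

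**LEMMA 2.2.** *At every minimizer $a$ there is a KKT sequence with $x_n=y_n$, $\|r_n\|\to0$ and*

$$R_n\le Kn,\qquad \sum_n d_n<\infty,\qquad nd_n\le f(a)-f(x_n).$$

*Proof.* Let $\Lambda=\{\lambda\in S^+:\|\lambda\|\le1\}$ and
$$h(x)=\operatorname{dist}(-g(x),S)=\max_{\lambda\in\Lambda}(\lambda g)(x).$$
This function is finite, convex and lower semicontinuous, hence continuous. Put $D(x,z)=\|x-z\|+h(x)$.

Since $f$ has a continuous affine minorant, $f(x)+\|x-a\|^2+nD(x,z)$ is coercive on $X\times C$. It attains its minimum $V_n\le f(a)$ at some $(x_n,z_n)$. With $D_n=D(x_n,z_n)$ we have $V_{n-1}\le V_n-D_n$, so $\sum D_n<\infty$. The sequence $\{x_n\}$ is bounded and its weak cluster points are feasible. Hence $\liminf f(x_n)\ge f(a)$. Now $V_n\le f(a)$ yields $x_n,z_n\to a$ and $nD_n\le f(a)-f(x_n)$.

The sum rule provides $u_n\in\partial f(x_n)$, $p_n\in\partial h(x_n)$ and $w_n\in N_C(z_n)$ with
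$$\|w_n\|\le n,\qquad \|u_n+np_n+w_n\|\le2\|x_n-a\|.$$
By the minimax theorem on the weak\* compact set $\Lambda$, some $\lambda\in\Lambda$ satisfies $(\lambda g)(y)-p_n(y-x_n)\ge h(x_n)$ for all $y$. Thus $(\lambda g)(x_n)=h(x_n)$ and $p_n\in\partial(\lambda g)(x_n)$.

Let $s_n$ be a point of $S$ nearest to $-g(x_n)$. Then $\lambda(g(x_n)+s_n)\le h(x_n)$, so $\lambda(s_n)=0$. Take $\lambda_n=n\lambda$, $v_n=np_n$ and $y_n=x_n$. Then $d_n=D_n$. Finally $R_n\le Kn$, because $\partial h$ is bounded near $a$. □

We shall also use the conic problem

$$(CCP)\qquad\text{Minimize } f(x)\quad\text{subject to } x\in C,\ \ Ax=b,$$

where $C$ is a closed convex cone, $A:X\to Z$ is continuous and linear, and *$f$ is finite, continuous and convex*. It is the case $g(x)=Ax-b$, $S=\{0\}$ of $(P)$, so $s=0$ and $v=A^*\lambda$. The next two lemmas translate its KKT sequences at non-minimizers into systems of linear inequalities.

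**LEMMA 2.3.** *Let $\omega$ be a tolerance and let $T\subset[1,\infty)$ be unbounded. Suppose that $\nu_t\in Z'$ and $\zeta_t\in Z$ satisfy $\zeta_t\to0$ as $t\to\infty$, and*

$$\nu_{t'}(\zeta_t)\le1=\nu_t(\zeta_t),\qquad\|\nu_t\|\le Kt,\qquad\|\zeta_t\|\le\omega(t)\qquad(t,t'\in T).$$

*Let $X=\mathbb R\times Z$ and $C=\{(\tau,\zeta):\tau\ge0,\ \nu_t(\zeta)\le\tau\ \ \forall t\in T\}$. For small $\gamma>0$, the problem of minimizing $\gamma\tau$ subject to $(\tau,\zeta)\in C$, $\zeta=0$ has an $\omega$-sequence at the non-minimizer $(1,0)$. It can be indexed by any $t_n\to\infty$ in $T$, and then $\gamma\|\nu_{t_n}\|\le R_n\le t_n$.*

*Proof.* The minimizer is $(0,0)$. Take
$$x=y=z=(1,\zeta_t),\quad u=(\gamma,0),\quad w=\gamma(-1,\nu_t),\quad \lambda=-\gamma\nu_t.$$
The functional $w$ is nonpositive on $C$ and vanishes at $z\in C$. So this is a configuration, with $r=0$ and $d=\|\zeta_t\|$. For small $\gamma$ we have $R\le2\gamma(1+\|\nu_t\|)\le t$, whence $d\le\omega(t)\le\omega(R)$. □

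**LEMMA 2.4.** *Given a KKT sequence of $(CCP)$ at a non-minimizer, put $\zeta_n=b-Az_n$ and $\Gamma_n=\lambda_n(\zeta_n)$. Then $\{u_n-r_n\}$ is bounded, $\|\zeta_n\|\le Kd_n$, and there is $\gamma>0$ such that*

$$\Gamma_j\ge\gamma,\qquad\lambda_j(\zeta_n)\le2\Gamma_j\qquad\text{for all large } j,n.$$

*Proof.* The first two claims follow from the local boundedness of $\partial f$ and the definition of $d_n$. Since $w_j=r_j-u_j-A^*\lambda_j\in N_C(z_j)$,

$$\lambda_j(b-Az)\le\Gamma_j+(u_j-r_j)(z-z_j)\qquad(z\in C).$$

Take for $z$ a feasible point with $2\gamma:=f(a)-f(z)>0$. The left side vanishes and the last term is at most $f(z)-f(x_j)+o(1)$. Thus $\Gamma_j\ge\gamma$ eventually. For $z=z_n$, the last term is at most $\gamma$ when $j$ and $n$ are large. □

A *cap of height $\varepsilon$* of the ball of radius $\rho$ about $p\in\mathbb R^{m-1}$ is a set
$$\{x:\|x-p\|\le\rho,\ e\cdot(x-p)>\rho-\varepsilon\},\qquad \|e\|=1.$$
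It lies in a cylinder of height $\varepsilon$ and radius $\sqrt{2\rho\varepsilon}$. If $\varepsilon\le\rho$, its closure contains a cone of height $\varepsilon$ and radius $\sqrt{\rho\varepsilon}$. For fixed $\rho$ its volume is therefore of order $\varepsilon^{m/2}$. Counting caps on an enlarged body, as in the next proof, is a classical device in convex approximation [6].

**LEMMA 2.5.** *Let $m\ge2$. Suppose that $\nu_i,\zeta_i\in\mathbb R^m$, $1\le i\le N$, satisfy $\nu_i(\zeta_i)=1$ and*

$$\nu_j(\zeta_i)\le2,\qquad\|\nu_j\|_\infty\ge4\|\nu_i\|_\infty\qquad(j>i).$$

*Then $\sum_i(\|\nu_i\|_\infty\|\zeta_i\|)^{-m/2}$ is bounded by a constant depending only on $m$.*

*Proof.* Put $p_i=\nu_i/\|\nu_i\|_\infty$ and $\varepsilon_i=1/(2\|\nu_i\|_\infty\|\zeta_i\|)\le\sqrt m$. For $j>i$,

$$(p_i-p_j)(\zeta_i)\ge\frac1{\|\nu_i\|_\infty}-\frac2{\|\nu_j\|_\infty}\ge\varepsilon_i\|\zeta_i\|.$$

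By splitting the indices into $2m$ classes, we may assume that all the $p_i$ lie on one facet of $[-1,1]^m$. Let $H$ be its affine hull. Projecting the $\zeta_i$ and normalizing gives unit vectors $e_i$ parallel to $H$ with $e_i\cdot(p_i-p_j)\ge\varepsilon_i$ for $j>i$. The last $e_i$ is arbitrary.

Let $B_i$ be the ball in $H$ of radius $\sqrt m$ about $p_i$. Its cap of height $\varepsilon_i$ in the direction $e_i$ misses every $B_j$ with $j>i$. These caps are therefore disjoint, and they lie in a ball of radius $2\sqrt m$. Comparing volumes bounds $\sum\varepsilon_i^{m/2}$. □

We quote two results. Let $\mathbb S^k$ be the space of symmetric $k\times k$ matrices and $\mathbb S^k_+$ its positive semidefinite cone. For $k\ge2$ put $\kappa=2^{k-1}$, so that $\theta=1-1/\kappa$.

**PROPOSITION 2.1** (Sturm [12]; see also [11, Section 2]). *Let $L\subset\mathbb S^k$ be an affine subspace meeting $\mathbb S^k_+$, and let $B\subset\mathbb S^k_+$ be bounded. Then $\operatorname{dist}(x,L\cap\mathbb S^k_+)\le K\operatorname{dist}(x,L)^{1/\kappa}$ for all $x\in B$.*

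By an o-minimal structure we mean an o-minimal expansion of the real field. A finite dimensional problem is *definable* in it if $f,g,C,S$ are. This covers semialgebraic data and data built with $\exp$ and $\log$.

**PROPOSITION 2.2** (see [14] for (i) and [10] for (ii)). *Let $\mathcal O$ be an o-minimal structure.*

(i) *A definable subset of $\mathbb R$ that is unbounded above contains a half-line. A definable real function on $[t_0,\infty)$ is eventually monotone and $C^1$. A definable family of nonempty sets has a definable selection.*

(ii) *$\mathcal O$ has an o-minimal expansion, its Pfaffian closure, which defines $\exp$ and the antiderivatives of all $\mathcal O$-definable $C^1$ functions on open intervals.*

## 3. Sharp Sequential Tolerances

We start with the classes in which no regularity of the data is assumed.

**THEOREM 3.1.** *Let $\omega$ be a tolerance.*

(i) *It is sufficient for all problems $(P)$ if and only if $t\omega(t)\to0$ as $t\to\infty$.*

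(ii) *It is sufficient for all problems with $X$ and $Z$ finite dimensional if and only if $t\omega(t)$ is bounded.*

*Proof.* (i) [⟸] This follows from Lemma 2.1, since $\mu_n(\xi_n)\le R_n\omega(R_n)$ for large $n$.

[⟹] Suppose that $t_n\omega(t_n)\ge c>0$ with $1\le t_n\uparrow\infty$. Let $Z$ be any infinite dimensional reflexive space. Choose inductively unit vectors $e_n^*\in Z'$ and $e_n\in Z$ such that $e_n^*$ vanishes on $e_1,\dots,e_{n-1}$ and $e_n^*(e_n)=1$. Put $\nu_{t_n}=t_ne_n^*/c$ and $\zeta_{t_n}=ce_n/t_n$. Then $\nu_{t_j}(\zeta_{t_n})$ is $0$ for $j>n$ and at most $t_j/t_n$ for $j\le n$. Lemma 2.3 applies.

(ii) [⟸] Take a KKT sequence at a non-minimizer, and pass to a subsequence with $\mu_n/R_n\to e$. By (2.1),
$$\mu_n(\xi_i)\le R_nd_n+f(x_i)+K.$$
Dividing by $R_n\to\infty$ gives $e(\xi_i)\le0$ for every $i$. Hence

$$\mu_i(\xi_i)\le(\mu_i-R_ie)(\xi_i)=o(R_id_i).$$

Lemma 2.1 forces $R_id_i\to\infty$. If $t\omega(t)$ is bounded, the sequence is therefore not an $\omega$-sequence.

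[⟹] If $t\omega(t)$ is unbounded, choose $1=t_1<t_2<\cdots\to\infty$ with $\sum1/(t_n\omega(t_n))<\infty$. Let $\tilde\omega=\omega(t_n)$ on $[t_n,t_{n+1})$. Then $\int_1^\infty dt/(t^2\tilde\omega(t))<\infty$. Apply Example 3.1 below to $\tilde\omega$, keeping only the indices $t=t_n$. □

**EXAMPLE 3.1.** Suppose that $\int_1^\infty dt/(t^2\omega(t))<\infty$. We construct a linear program over a cone in $\mathbb R^3$ with an $\omega$-sequence at a non-minimizer. Replacing $\omega$ by $\min\{\omega(t),t^{-1/2}\}$, we may assume that $\omega(t)\to0$. Put

$$\beta(t)=\int_t^\infty\frac{d\tau}{\tau^2\omega(\tau)},\qquad \nu_t=2t\,(-1,\beta(t)),\qquad\zeta_t=\tfrac12\Big(\beta(t)\omega(t)-\frac1t,\ \omega(t)\Big),$$

for $t\in T=[t_0,\infty)$, where $t_0\ge1$ and $\beta(t_0)\le1$. The monotonicity of $\omega$ gives $\beta(t)\omega(t)\ge1/t$. Hence $\|\zeta_t\|\le\omega(t)$, and also $\|\nu_t\|\le3t$. In either order of $t$ and $t'$, monotonicity further gives

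$$(\beta(t')-\beta(t))\,\omega(t)=\int_{t'}^t\frac{\omega(t)}{\omega(\tau)}\frac{d\tau}{\tau^2}\le\frac1{t'}-\frac1t.$$

Therefore $\nu_{t'}(\zeta_t)=t'\,[1/t+(\beta(t')-\beta(t))\omega(t)]\le1$, with equality for $t'=t$. Lemma 2.3 applies.

For definable data, this example marks the exact threshold.

**THEOREM 3.2.** *Let $\omega$ be a tolerance definable in an o-minimal structure $\mathcal O$. If*

$$\int_1^\infty\frac{dt}{t^2\omega(t)}=\infty,\tag{3.1}$$

*then $\omega$ is sufficient for all problems definable in $\mathcal O$. Otherwise it fails to be sufficient for a linear conic program in $\mathbb R^3$ definable in the Pfaffian closure of $\mathcal O$.*

*Proof.* The second assertion follows from Example 3.1, with $t_0$ large, and Proposition 2.2.

Assume (3.1), and suppose that there is an $\omega$-sequence at a non-minimizer $a$. By Lemma 2.1, for some $\gamma>0$ its terms eventually lie in the definable set of configurations satisfying

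$$\|y-a\|\le1,\quad\|r\|\le1,\quad f(x)\ge f(a)-1,\quad\mu(\xi)\ge\gamma,\quad d\le\omega(R).$$

The sizes occurring in this set are unbounded. By Proposition 2.2(i), it contains a definable curve $t\mapsto\pi_t$, defined for large $t$, with $R_t=t$. Put $\Gamma(t)=\mu_t(\xi_t)\ge\gamma$.

The function $f(x_t)$ is bounded below and eventually monotone. So $f(x_t)-f(x_{t'})\le1$ whenever $t'\ge t$ and $t$ is large. With $K_0=1+3/\gamma$, inequality (2.1) gives

$$\mu_{t'}(\xi_t)\le\Gamma(t')+3\le K_0\Gamma(t')\qquad(t'\ge t).\tag{3.2}$$

By definability, either $\omega(t)>t^{-2/3}$ eventually or $\omega(t)\le t^{-2/3}$ eventually. Condition (3.1) excludes the first case. Thus $\Gamma(t)\le t^{1/3}$, and the positive definable function $\Gamma(t)/\sqrt t$ tends to zero. It is therefore eventually nonincreasing.

Let $M=4K_0^2$ and $e(t)=\mu_t/t$. For large $t$, (3.2) yields

$$e(Mt)(\xi_t)\le\frac{K_0\sqrt M\,\Gamma(t)}{Mt}=\frac{\Gamma(t)}{2t},\qquad\text{whereas}\qquad e(t)(\xi_t)=\frac{\Gamma(t)}t.$$

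Since $\|\xi_t\|\le\omega(t)$, it follows that

$$\frac{\gamma}{2t\omega(t)}\le\|e(t)-e(Mt)\|.$$

Each coordinate of $e$ is bounded and eventually monotone. The right side is thus summable over $t=M^j$, and so $\sum_j1/(M^j\omega(M^j))<\infty$. But the integral in (3.1) over $[M^{j-1},M^j]$ is at most $1/(M^{j-1}\omega(M^j))$. This contradicts (3.1). □

We turn to necessity.

**THEOREM 3.3.** *A tolerance $\omega$ is necessary for all problems $(P)$ if and only if $\int_1^\infty\omega(t)\,dt=\infty$. If the integral converges, necessity already fails with $X=Z=\mathbb R$.*

*Proof.* [⟸] Take the sequence of Lemma 2.2. Since $\sum d_n<\infty=\sum\omega(Kn)$, infinitely many $n$ satisfy $d_n\le\omega(Kn)\le\omega(R_n)$.

[⟹] Suppose that the integral converges. We adapt [7, Example 3.1]. Let $C=\mathbb R$, $S=\mathbb R_+$, $g(x)=x$, and

$$f(x)=-\int_0^\infty\min\{x,2\omega(t)\}\,dt\quad(x\ge0),\qquad f(x)=+\infty\quad(x<0).$$

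The function $f$ is convex and lower semicontinuous, and the minimizer is $0$. The right derivative of $f$ at $x\ge0$ is minus the length of the interval $\{t:2\omega(t)>x\}$.

Consider a KKT sequence at $0$. This length at $x_n$ is at most $-u_n$, so $u_n\to-\infty$. As $w_n=0$, we eventually have $\lambda_n>0$. Then $s_n=0$, so $d_n\ge x_n$. Also $R_n>|u_n|$, so $R_n$ lies outside the interval. Hence $d_n\ge x_n\ge2\omega(R_n)$. □

**COROLLARY 3.1.** *Let $\omega(t)=(\log t)^q/t$ for large $t$. Then $\omega$ is both necessary and sufficient*

(i) *for all problems, if and only if $-1\le q<0$;*

(ii) *for all finite dimensional problems, if and only if $-1\le q\le0$;*

(iii) *for all problems definable in some o-minimal structure, if and only if $-1\le q\le1$.*

*Proof.* Take $\omega$ constant on an initial interval and apply Theorems 3.1–3.3. For (iii), note that $\omega$ is definable in every Pfaffian closure. For $q<-1$, so is the function $f$ of the preceding proof. □

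We now specialize to $(CCP)$. The example for Theorem 3.1(ii) may need very large jumps in size. Call a KKT sequence *steady* if $R_{n+1}\le K(1+R_n)$ for all $n$. For steady sequences, the threshold depends on the number of equations.

**THEOREM 3.4.** *Let $m\ge2$ and let $\omega$ be a tolerance. Steady $\omega$-sequences exist only at minimizers, in every problem $(CCP)$ with $Z=\mathbb R^m$, if and only if*

$$\int_1^\infty\big(t\omega(t)\big)^{-m/2}\,\frac{dt}t=\infty.\tag{3.3}$$

*For $\omega(t)=(\log t)^q/t$ this means $q\le2/m$.*

*Proof.* Since $\omega$ is monotone, for any $c>0$ and $\rho>1$ the integral converges if and only if $\sum_\ell(\rho^\ell\omega(c\rho^\ell))^{-m/2}$ does.

[⟸] Suppose that there is a steady $\omega$-sequence at a non-minimizer. With the notation of Lemma 2.4, put $\nu_n=\lambda_n/\Gamma_n$. Then $\nu_n(\zeta_n)=1$, so $\|\nu_n\|_\infty\to\infty$. After discarding finitely many terms, we have for some $M$ and all $j,n$

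$$\nu_j(\zeta_n)\le2,\qquad1<\|\nu_n\|_\infty\le R_n/\gamma,\qquad R_{n+1}\le MR_n.$$

For $\ell\ge1$ consider the finite set $I_\ell=\{n:4^{\ell-1}<\|\nu_n\|_\infty\le4^\ell\}$. Let $\sigma_\ell=\max_{n\in I_\ell}\|\zeta_n\|^{-m/2}$, with $\sigma_\ell=0$ if $I_\ell$ is empty. Apply Lemma 2.5 to indices attaining these maxima, separately for even and odd $\ell$. This gives

$$\sum_\ell4^{-\ell m/2}\sigma_\ell<\infty.\tag{3.4}$$

For large $\ell$, let $n$ be the last index with $R_n\le\gamma4^\ell$. Then $R_n\ge c4^\ell$ with $c=\gamma/M$, so $\|\zeta_n\|\le K\omega(c4^\ell)$. Moreover $n\in I_j$ for some $j\le\ell$. Consequently

$$\omega(c4^\ell)^{-m/2}\le K\sum_{j\le\ell}\sigma_j.$$

Multiply by $4^{-\ell m/2}$ and sum over $\ell$. By (3.4) the sum is finite, so (3.3) fails.

[⟹] Suppose that the integral converges, and put

$$\varepsilon_\ell=\max_{0\le i\le\ell}\frac{2^{i-\ell}}{3^i\omega(3^i)}.$$

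Then $\sum\varepsilon_\ell^{m/2}<\infty$ and $\varepsilon_\ell\le2\varepsilon_{\ell+1}$. Also $1/(3^\ell\varepsilon_\ell)$ is at most $\omega(3^\ell)$ and tends to zero.

We remove caps successively from the closed unit ball $B$ of $\mathbb R^{m-1}$. A cap of height $\varepsilon$ of a ball of radius at most $1$ has volume at most $K_1\varepsilon^{m/2}$, where $K_1$ depends only on $m$. Choose $\ell_0$ so that
$$\varepsilon_\ell\le\tfrac12\quad(\ell\ge\ell_0),\qquad K_1\sum_{\ell\ge\ell_0}\varepsilon_\ell^{m/2}<\tfrac12\operatorname{vol}B.$$
Set $Q_{\ell_0}=B$. Given $Q_\ell$, let $p_\ell$ be a point of largest norm in it, and put

$$e_\ell=p_\ell/\|p_\ell\|,\qquad Q_{\ell+1}=\{p\in Q_\ell:e_\ell\cdot p\le\|p_\ell\|-\varepsilon_\ell\}.$$

The part removed lies in a cap of height $\varepsilon_\ell$ of $\|p_\ell\|B$. By induction, $Q_\ell$ is compact and convex, its volume exceeds $\frac12\operatorname{vol}B$, $\|p_\ell\|>\frac12$, and $0\in Q_\ell$. In particular $(\|p_\ell\|-\varepsilon_\ell)e_\ell\in Q_{\ell+1}$, so

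$$\|p_{\ell+1}\|\ge\|p_\ell\|-\varepsilon_\ell.\tag{3.5}$$

Writing $\ell$ for the index $t=3^\ell$, define

$$\nu_\ell=2\cdot3^\ell(-1,p_\ell),\qquad\zeta_\ell=\frac{(\|p_\ell\|-\varepsilon_\ell,\ e_\ell)}{2\cdot3^\ell\varepsilon_\ell}.$$

Then

$$\nu_j(\zeta_\ell)=3^{j-\ell}\,\frac{e_\ell\cdot p_j-\|p_\ell\|+\varepsilon_\ell}{\varepsilon_\ell}.$$

This equals $1$ for $j=\ell$. It is nonpositive for $j>\ell$, because $p_j\in Q_{\ell+1}$. For $j<\ell$, (3.5) bounds the numerator by

$$\sum_{i=j}^\ell\varepsilon_i\le(2^{\ell-j+1}-1)\varepsilon_\ell\le3^{\ell-j}\varepsilon_\ell.$$

Thus $\nu_j(\zeta_\ell)\le1$ in all cases. Furthermore $\zeta_\ell\to0$, $\|\zeta_\ell\|\le\omega(3^\ell)$ and $2\cdot3^\ell\le\|\nu_\ell\|\le3^{\ell+1}$. Lemma 2.3 gives an $\omega$-sequence at a non-minimizer whose sizes are comparable to $3^\ell$. This sequence is steady. □

Finally, a *semidefinite program of order $k$* is a problem $(CCP)$ with $X=\mathbb S^k$, $C=\mathbb S^k_+$ and $Z$ finite dimensional. No steadiness is assumed below.

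**THEOREM 3.5.** *Let $k\ge2$ and $\theta=1-2^{1-k}$. For the semidefinite programs of order $k$, a tolerance $\omega$ is*

(i) *sufficient if and only if $t^\theta\omega(t)\to0$ as $t\to\infty$;*

(ii) *necessary if and only if $t^{1/\theta}\omega(t)$ is unbounded.*

*In particular, $t^{-\alpha}$ is both necessary and sufficient exactly when $\theta<\alpha<1/\theta$. The same criteria hold if only linear objectives are admitted.*

*Proof.* The "only if" parts are Examples 3.2 and 3.3 below, which have linear objectives.

(i) [⟸] Take a KKT sequence at a non-minimizer $a$, and use Lemma 2.4. The matrix
$$W_n=-w_n=A^*\lambda_n+u_n-r_n$$
is positive semidefinite, with $\langle W_n,z_n\rangle=0$ and $\|W_n\|\le R_n$. Hence

$$\lambda_n(b)=\Gamma_n+\langle A^*\lambda_n,z_n\rangle=\Gamma_n+O(1).$$

Let $L=\{A^*\lambda:\lambda(b)=0\}$. Since $\Gamma_n\ge\gamma$,
$$\operatorname{dist}(W_n,L)\le K(1+|\lambda_n(b)|)\le K\Gamma_n.$$
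Apply Proposition 2.1 to $W_n/R_n$ and rescale. As $W_n-A^*\lambda_n$ is bounded and $R_n\to\infty$, we obtain $W_n'\in L\cap\mathbb S_+^k$ with

$$\|A^*\lambda_n-W_n'\|\le KR_n^\theta\,\Gamma_n^{1/\kappa}.$$

This difference lies in the range of $A^*$. It can therefore be written as $A^*\lambda_n'$ with $\|\lambda_n'\|\le KR_n^\theta\Gamma_n^{1/\kappa}$. Since $\langle W_n',a\rangle=0\le\langle W_n',z_n\rangle$,

$$\Gamma_n=\langle A^*\lambda_n,a-z_n\rangle\le\langle A^*\lambda_n-W_n',a-z_n\rangle=\lambda_n'(\zeta_n)\le KR_n^\theta\,\Gamma_n^{1/\kappa}d_n.$$

Thus $\gamma^\theta\le KR_n^\theta d_n$ for large $n$. If $t^\theta\omega(t)\to0$, the sequence is not an $\omega$-sequence.

(ii) [⟸] Take the sequence of Lemma 2.2. By Proposition 2.1, there is a feasible point within $Kd_n^{1/\kappa}$ of $x_n$. As $f$ is Lipschitz on bounded sets,
$$nd_n\le f(a)-f(x_n)\le Kd_n^{1/\kappa}.$$
So, for a fixed $K_2$, we have $d_n\le K_2n^{-1/\theta}$ and $R_n\le K_2n$. Choose $t_j\to\infty$ with $t_j^{1/\theta}\omega(t_j)\to\infty$. The indices $n_j=\lfloor t_j/K_2\rfloor$ give an $\omega$-sequence. □

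Both remaining examples use the repeated squaring pattern of Sturm [12]. Index rows and columns by $0,\dots,k-1$, and let $e_0,\dots,e_{k-1}$ be the standard basis. For $0<\tau\le1$ define $\eta\in\mathbb R^k$ by $\eta_0=1$ and $\eta_i=\tau^{2^{i-1}}$ for $i\ge1$. Then $\eta_i^2=\eta_{i+1}$ for $1\le i\le k-2$, and $\eta_{k-1}^2=\tau^\kappa$.

**EXAMPLE 3.2.** For $\gamma>0$, minimize $\gamma x_{k-1,k-1}$ over $x\in\mathbb S_+^k$ subject to

$$x_{00}=x_{01}=0,\qquad x_{ii}+2x_{0,i+1}=0\ \ (1\le i\le k-2),\qquad x_{ij}=0\ \ (1\le i<j\le k-1).$$

The point $a=e_{k-1}e_{k-1}^T$ is feasible. It is not a minimizer, since $0$ is feasible. We have the identity

$$\eta^Tx\eta=x_{00}+2\tau x_{01}+\sum_{i=1}^{k-2}\eta_{i+1}(x_{ii}+2x_{0,i+1})+2\!\!\sum_{1\le i<j}\!\!\eta_i\eta_jx_{ij}+\tau^\kappa x_{k-1,k-1}.$$

It shows that $W=\gamma\tau^{-\kappa}\eta\eta^T$ equals $\nabla f+A^*\lambda$ for some $\lambda$ with $\|\lambda\|\le K\gamma\tau^{-\kappa}$. Put

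$$z=\sum_{i=1}^{k-1}c_i\,(e_i-\eta_ie_0)(e_i-\eta_ie_0)^T,\qquad c_i=2^{k-1-i}\tau^{\kappa-2^i}.$$

Then $z\in\mathbb S^k_+$ and $z\eta=0$, so $-W\in N_C(z)$. Also $z\to a$ as $\tau\to0$. Because $c_i=2\eta_{i+1}c_{i+1}$, the matrix $z$ satisfies all the equations except the first two, where

$$z_{00}=(\kappa-1)\tau^\kappa,\qquad z_{01}=-\tfrac12\kappa\,\tau^{\kappa-1}.$$

With all three points equal to $z$, we obtain a configuration with

$$r=0,\qquad d\le2\kappa\tau^{\kappa-1},\qquad R\le K\gamma\tau^{-\kappa},$$

where $K$ depends only on $k$.

Suppose that $t_n^\theta\omega(t_n)\ge c>0$ with $t_n\to\infty$. Define $\tau_n$ by $2\kappa\tau_n^{\kappa-1}=ct_n^{-\theta}$. Then $\tau_n^{-\kappa}=(2\kappa/c)^{1/\theta}t_n$, so $R_n\le t_n$ if $\gamma$ is small. Hence $d_n\le\omega(t_n)\le\omega(R_n)$, and $\omega$ is not sufficient.

**EXAMPLE 3.3.** For $\gamma>0$, minimize $-\gamma x_{01}$ over $x\in\mathbb S^k_+$ subject to

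$$x_{00}=1,\qquad x_{ii}=x_{0,i+1}\ \ (1\le i\le k-2),\qquad x_{k-1,k-1}=0.$$

The only feasible point is $a=e_0e_0^T$. We have $\|A(\eta\eta^T)-b\|=\tau^\kappa$ and $\|\eta\eta^T-a\|\le k\tau$.

Take any KKT sequence at $a$. The point $z_n$ minimizes over $C$ the function

$$x\mapsto\langle\nabla f-r_n,x-a\rangle+\lambda_n(Ax-b).$$

Compare its values at $z_n$ and at $\eta\eta^T$, and bound $\|z_n-a\|$ by Proposition 2.1. For large $n$ and all $\tau\in(0,1]$, this gives

$$-K\big(\gamma d_n^{1/\kappa}+R_nd_n\big)\le-\tfrac12\gamma\tau+R_n\tau^\kappa,$$

with $K$ independent of $\gamma$. As $R_n\ge\|\nabla f\|=\gamma/\sqrt2$, we may take $\tau=(\gamma/(4R_n))^{1/(\kappa-1)}$. Dividing by $\gamma\tau$ yields

$$\tfrac14\le K\big((d_n/\tau^\kappa)^{1/\kappa}+d_n/\tau^\kappa\big).$$

Thus $d_n\ge c_0(\gamma/R_n)^{1/\theta}$ for large $n$, where $c_0>0$ depends only on $k$. If $t^{1/\theta}\omega(t)$ is bounded and $\gamma$ is large, there is no $\omega$-sequence at the minimizer $a$.
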